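# The Price of Non-Monotonicity in Zero-Order Learning of Games with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many joint plays are needed to learn a generalized Nash equilibrium from exact cost values and constraint residuals. The game has $n$ players with $d$-dimensional actions, quadratic costs, individual linear equality constraints, and a solvable KKT system with condition number at most $\kappa$. For every fixed $\kappa>1$ and all $n\ge2$, $d\ge1$, every randomized method needs $\Omega(n^2d)$ plays to halve its distance to the equilibrium set. For relative accuracy $\varepsilon\le1/2$, $\kappa$ above an absolute constant, and $d\ge\kappa^8\log^2(1/\varepsilon)$, the optimal number of plays is $\Theta(n^2d\,\kappa\log(1/\varepsilon))$. In the same regime, unconstrained monotone games take $\Theta(nd\,\kappa\log(1/\varepsilon))$ plays, so dropping monotonicity costs a factor of order $n$. The hard games are unconstrained and have an affine set of equilibria, any of which is accepted as a solution.

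## I. Introduction

In zero-order learning, players look for an equilibrium while observing only the values of their costs. Guarantees for this setting usually rest on a potential or on monotonicity of the game [2], [3].

Tatarenko and Wey Hacker [1] dispense with both for generalized Nash equilibrium (GNE) problems with quadratic costs and individual linear equality constraints. They minimize the squared residual of the KKT system, using four joint plays per iteration and an aggregator, and obtain the rate $O(1/t)$. They compare this rate with the lower bound of [4]. That bound concerns stochastic objectives, whereas the feedback in [1] is exact, and Proposition 1 below shows that geometric convergence is possible. This leaves the question of the best exponent, and of whether it suffers from the absence of monotonicity.

Two lines of work are closest to this question. Dorn et al. [5] prove that minimizing a strongly convex quadratic in dimension $N$ to sufficiently high accuracy takes $\Omega(N\min\{N,\sqrt\kappa\})$ exact values. They also give bounds for saddle points, and a bound $\Omega(N\log(1/\varepsilon))$ from non-quadratic functions. At fixed conditioning and accuracy, all these bounds are linear in the dimension, which here is $N=nd$.

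Dereziński, Epperly and Meyer [6] prove that a high-dimensional linear system requires $\Omega(\kappa\log(1/\varepsilon))$ matrix–vector products; see also [7]. They further show that $\Omega(N)$ products are needed when the transpose is unavailable. The idea that the transpose is the obstacle comes from their work. Their transpose-free bound does not apply here, because cost values do give access to the transpose of the game Jacobian. Indeed, the method of [1] depends on this access.

We determine what this access costs. A product with the Jacobian takes $O(nd)$ plays, since all players differentiate their costs in parallel. A product with its transpose takes $O(n^2d)$ plays if the players take turns. We show that no use of randomization, adaptivity or communication removes the resulting factor $n$ from equilibrium learning. The contributions are the following.

- For every fixed $\kappa>1$ and all $n\ge2$, $d\ge1$, relative accuracy $1/2$ requires $\Omega(n^2d)$ plays. With scalar actions, this is as many as are needed to identify the whole game, up to a constant factor.
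- For $\kappa\ge\kappa_0$, $\varepsilon\le1/2$ and $d\ge\kappa^8\log^2(1/\varepsilon)$, the complexity is $\Theta(n^2d\,\kappa\log(1/\varepsilon))$. The constants are absolute, and $n\ge2$ is arbitrary.
- In that regime, unconstrained monotone games are easier by a factor $\Theta(n)$.

The proofs borrow two tools. One is Gaussian conditioning on adaptive orthonormal measurements, as used for example in [8]. The other is the PAC-Bayesian smoothing of quadratic forms from [9], [10].

### A. Notations

We write $[n]=\{1,\dots,n\}$, and $[u,v]$ for a stacked column vector. The norm $\|\cdot\|$ is Euclidean or spectral. Matrices carry the Frobenius inner product, with norm $\|\cdot\|_F$. The smallest positive singular value is $\sigma^+_{\min}$, and $e_l$ is a standard basis vector. The density of $\mathcal N(0,\Sigma)$ is $\varphi_\Sigma$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

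## II. The Zero-Order GNE Problem and Upper Bounds

Consider a game $\Gamma$ with $n\ge2$ players, actions $x^i\in\mathbb R^d$, and joint action $x\in\mathbb R^N$, $N=nd$. We adopt the assumptions of [1].

**Assumption 1.** Player $i$ has a cost $J_i(x)=\frac12x^\top Q_ix+c_i^\top x+k_i$, with $Q_i$ symmetric, that is convex in $x^i$. Her constraints, if any, are $A_ix=b_i$.

**Assumption 2.** The game has a GNE.

Let $P_i$ be the projector onto the coordinates of player $i$, and let $A_{ii}$ consist of the corresponding columns of $A_i$. By [1, Proposition 1], $x$ is a GNE if and only if some $z=[x,\lambda]$ solves

$$
Gz=f,\qquad G=\begin{bmatrix}\sum_iP_iQ_i&\operatorname{blkdiag}(A_{ii}^\top)\\ \operatorname{col}(A_i)&0\end{bmatrix},\quad f=\begin{bmatrix}-\sum_iP_ic_i\\ \operatorname{col}(b_i)\end{bmatrix}.
$$

Let $Z^*$ be the solution set, and put $\kappa(\Gamma)=\|G\|/\sigma^+_{\min}(G)$, with $\kappa(\Gamma)=1$ if $G=0$. Then $\kappa(\Gamma)^2$ is the ratio of the smoothness and Polyak–Łojasiewicz constants of the gap function $F(z)=\|Gz-f\|^2$ used in [1].

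A *play* at $x$ reveals $J_i(x)$ and $A_ix-b_i$ for every $i$. An algorithm chooses its plays and its output as measurable functions of a random seed and of all players' past observations. It is thus centralized, so lower bounds also cover every distributed scheme.

**Definition 1.** A point $\hat z$ is an *$\varepsilon$-solution* if $\operatorname{dist}(\hat z,Z^*)\le\varepsilon\operatorname{dist}(0,Z^*)$. Let $T(n,d,\kappa,\varepsilon)$ be the least number of plays with which some algorithm finds an $\varepsilon$-solution, with probability at least $2/3$, in every game that satisfies Assumptions 1 and 2 and has $\kappa(\Gamma)\le\kappa$. Define $T_{\rm mon}$ in the same way for unconstrained games with $G+G^\top\succeq0$.

The upper bounds follow from standard iterative methods.

**Proposition 1.** *There is an absolute constant $C$ such that, for $\kappa\ge1$ and $0<\varepsilon\le1/2$,*

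$$
T(n,d,\kappa,\varepsilon)\le Cn^2d\min\{d,\kappa\log(1/\varepsilon)\},\qquad T_{\rm mon}(n,d,\kappa,\varepsilon)\le Cnd\,\kappa\log(1/\varepsilon).
$$

*Proof.* Plays at $0,e_1,\dots,e_N$ reveal all constraints. After these, the identity

$$
e_l^\top Q_iv=J_i(v+e_l)-J_i(v)-J_i(e_l)+J_i(0)
$$

gives $Q_1v,\dots,Q_nv$ from $N+1$ plays. Plays at $-e_1,\dots,-e_N$ give all $c_i$. Hence a product with $G$ takes $N+1$ plays. A product with $G^\top$ needs $\sum_iQ_iP_iv$ and takes $n(N+1)$ plays.

Apply conjugate gradients to $GG^\top v=f$, with $z=G^\top v$. After $k$ iterations, the relative distance to the minimum-norm solution is at most $2(\frac{\kappa-1}{\kappa+1})^k$ [12]. Alternatively, $(N+1)(N+2)/2$ plays determine all costs and constraints. This proves the first bound.

For an $L$-Lipschitz monotone operator with a zero $z^*$, $k$ steps of the fast extragradient method give a residual of norm at most $2L\|z_0-z^*\|/k$ [11]. For an affine operator, the iterate lies in $z_0$ plus the Krylov space of order $2k$ generated by the initial residual. Minimizing the residual over that affine space, with $k=\lceil4\kappa\rceil$, therefore halves the distance to $Z^*$. This uses $O(\kappa)$ products with $G$ alone, and restarting gives the second bound. ∎

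## III. Lower Bounds

### A. Hard Games

Put $\nu=\lfloor n/2\rfloor$ and $p=\nu d+1$. Fix an integer $1\le m<p$ and a number $a\in(0,1]$. For $i\in[\nu]$, player $i$ chooses $y^i$ and player $\nu+i$ chooses $u^i$. Let $\bar y$ consist of the first $m$ coordinates of $y\in\mathbb R^{\nu d}$. Draw independent standard Gaussian matrices $B_1,\dots,B_\nu\in\mathbb R^{m\times p}$ and set

$$
\begin{aligned}
J_i&=\tfrac a2\|y^i\|^2+a^2\langle y^i,u^i\rangle+p^{-1/2}\,\bar y^\top B_i[u,1],\\
J_{\nu+i}&=\tfrac a2\|u^i\|^2+\langle u^i,y^i\rangle .
\end{aligned}\tag{1}
$$

There are no constraints, and each cost is strongly convex in its owner's action. If $n$ is odd, the last player has cost $\frac12\|x^n\|^2$. She affects none of the estimates and is omitted below.

Let *block $i$* be the set of indices in $[m]$ that belong to $y^i$, and write $V^{(i)}$ for these rows of a matrix $V$. Define the standard Gaussian matrix $W$ by $W^{(i)}=B_i^{(i)}$. The other rows of $B_i$ enter the observations of player $i$ but not her best response.

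Let $W^\circ$ consist of the first $p-1$ columns of $W$, and let $\bar W$ be $W^\circ/\sqrt p$ padded with zero rows to a square matrix. Then

$$
G=\begin{bmatrix}aI&a^2I+\bar W\\ I&aI\end{bmatrix}=D\begin{bmatrix}0&\bar W\\ I&0\end{bmatrix}D,\qquad D=\begin{bmatrix}I&aI\\0&I\end{bmatrix}.
$$

Suppose that the $m$ singular values of $W^\circ/\sqrt p$ lie in $[\sigma_-,\sigma_+]$, where $0<\sigma_-\le1\le\sigma_+$. Then Assumption 2 holds. Since $\|D^{\pm1}\|\le1+a$,

$$
\kappa(\Gamma)\le(1+a)^4\sigma_+/\sigma_- .\tag{2}
$$

The equilibria are the points $[-au,u]$ with $u\in U^*=\{u:W[u,1]=0\}$. Given an output $\hat z$, let $[-a\hat u,\hat u]$ be its orthogonal projection onto the subspace $y=-au$, and put $\hat v=[\hat u,1]$. If $\hat z$ is an $\varepsilon$-solution, then

$$
\operatorname{dist}(\hat u,U^*)\le\varepsilon\operatorname{dist}(0,U^*).\tag{3}
$$

**Measurement model.** A play reveals $\langle V,B_i\rangle$ for all $i$, with the common matrix $V=\bar y[u,1]^\top$. We allow the algorithm to use any $V\in\mathbb R^{m\times p}$. Of the blocks we use only that there are $\nu\le p$ of them, each with at most $p/\nu$ rows.

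Condition on the random seed. By Gram–Schmidt, replacing redundant queries with new ones, we may assume that the queries $V_1,V_2,\dots$ are orthonormal. Let $\mathcal F_t$ be the history of the first $t$ queries and $S_t$ their span.

By induction on $t$, given $\mathcal F_t$, the projections of the $B_i$ onto $S_t^\perp$ are independent and standard Gaussian. In particular, given $\mathcal F_{t-1}$, the answers $\xi_t^i=\langle V_t,B_i\rangle$ are independent $\mathcal N(0,1)$ variables. The mean $M_t=\mathbb E[W\mid\mathcal F_t]$ satisfies

$$
M_t^{(i)}=\sum_{k\le t}\xi_k^iV_k^{(i)},\qquad \mathbb E\|M_t\|_F^2=t.
$$

For a space $S$ of matrices, let $\Lambda(S)=\sum V^\top V$, summed over an orthonormal basis of $S$. Put $\Lambda_t=\Lambda(S_t)$. The number $x^\top\Lambda(S)x$ is the sum over $l\in[m]$ of the squared norms of the projections of $e_lx^\top$ onto $S$. Thus $\Lambda(S)$ increases with $S$, satisfies $0\preceq\Lambda(S)\preceq mI$, and has trace $\dim S$.

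Let $S\supseteq S_t$ be $\mathcal F_t$-measurable, and condition on $\mathcal F_t$ and on the projections of all $B_i$ onto $S$. Then $W$ is Gaussian with covariance operator $I-\mathcal P$, where $0\preceq\mathcal P\preceq I$. Since each row of $W$ is a row of one $B_i$,

$$
\sum_{l=1}^m\langle e_lx^\top,\mathcal P(e_lx^\top)\rangle=x^\top\Lambda(S)x,\qquad \operatorname{tr}\mathcal P=\dim S.\tag{4}
$$

### B. Two Estimates

By (3), the algorithm must approximate a vector in $\ker W$. The first estimate says that a small multiple of $\nu p$ queries cannot turn an unexplored direction into an approximate kernel vector. It is the source of the extra factor $n$.

**Lemma 1.** *Fix $q\in(0,1/2]$ and times $t_0\le t_1\le t_0+q^3\nu p$. On an $\mathcal F_{t_1}$-measurable event of probability at least $1-e^{-qp}$, all unit vectors $x\in\mathbb R^p$ satisfy*

$$
x^\top\mathbb E[W^\top W\mid\mathcal F_{t_1}]\,x\ \ge\ \tfrac12\big(m-x^\top\Lambda_{t_0}x\big)-37qp-\frac{\|M_{t_1}\|_F^2}{qp}.
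$$

*Proof.* For fixed $v\in\mathbb R^p$ and $t\ge t_0$, define

$$
K_t^i(v)=\sum_{t_0<k\le t}V_k^{(i)}vv^\top V_k^{(i)\top},\qquad
L_t^i(v)=\frac{\varphi_{8I-K_t^i(v)}\big(M_t^{(i)}v\big)}{\varphi_{8I}(0)}
$$

if $K_t^i(v)\preceq4I$. Otherwise put $L_t^i(v)=0$. For an empty block, $L_t^i=1$.

For $\xi\sim\mathcal N(0,1)$ and $\Sigma\succ bb^\top$, convolution gives $\mathbb E\varphi_{\Sigma-bb^\top}(\mu+\xi b)=\varphi_\Sigma(\mu)$. Since $K_t^i$ is predictable and increasing, $L_t^i(v)$ is a supermartingale, and $L_{t_0}^i(v)\le1$. The answers of different players are conditionally independent, so $\prod_i(q+(1-q)L_t^i(v))$ is also a supermartingale.

From now on all quantities are taken at time $t_1$. Let

$$
\Phi(v)=\sum_i\log\big(q+(1-q)L^i(v)\big),\qquad g\sim\mathcal N\big(0,(qp)^{-1}I\big).
$$

By Markov's inequality, $\mathbb E_ge^{\Phi(g)}\le e^{qp}$ with probability at least $1-e^{-qp}$. On this event, the variational inequality of Appendix B gives, for all unit $x$ simultaneously,

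$$
\mathbb E_g\Phi(x+g)\le\tfrac32qp.\tag{5}
$$

We bound the left side from below. Call $i$ *good* if $\operatorname{tr}K^i(g)\le1$, and let $\pi_i$ be the probability over $g$ that $i$ is not good. All players share the same queries, so

$$
\sum_i\pi_i\le\sum_i\mathbb E_g\operatorname{tr}K^i(g)=\frac{t_1-t_0}{qp}\le q^2\nu .
$$

Bessel's inequality gives $K^i(x)\preceq I$. For good $i$ we thus have $K^i(x+g)\preceq2K^i(x)+2K^i(g)\preceq4I$. The $i$-th term of $\Phi(x+g)$ is then at least

$$
-2q+\tfrac1{16}\operatorname{tr}K^i(x+g)-\tfrac18\|M^{(i)}(x+g)\|^2 .
$$

For any other $i$, the term is at least $\log q\ge-1/q$.

Goodness is invariant under $g\mapsto-g$, and $\operatorname{tr}K^i(\cdot)$ is a nonnegative quadratic form. Hence

$$
\mathbb E_g\big[\mathbf 1_{\{i\text{ good}\}}\operatorname{tr}K^i(x+g)\big]\ge(1-\pi_i)\operatorname{tr}K^i(x)\ge\operatorname{tr}K^i(x)-\pi_ip/\nu .
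$$

Also, $\sum_i\operatorname{tr}K^i(x)=x^\top(\Lambda_{t_1}-\Lambda_{t_0})x$. Summing over $i$ and using (5), we get

$$
\tfrac32qp\ge-3q\nu+\tfrac1{16}\big(x^\top(\Lambda_{t_1}-\Lambda_{t_0})x-q^2p\big)-\tfrac18\Big(\|Mx\|^2+\frac{\|M\|_F^2}{qp}\Big).
$$

Since $\nu\le p$, this yields

$$
\|Mx\|^2\ge\tfrac12x^\top(\Lambda_{t_1}-\Lambda_{t_0})x-37qp-\frac{\|M\|_F^2}{qp}.
$$

By (4), the left side in the lemma equals $\|Mx\|^2+m-x^\top\Lambda_{t_1}x$. The claim follows from $\Lambda_{t_1}\preceq mI$. ∎

The second estimate concerns nearly square matrices. Write

$$
s=p-m,\qquad\beta=s/p .
$$

It says that cancelling a known residual $r$ by means of unexplored directions requires a vector of length at least a constant times $\|r\|/\sqrt s$.

**Lemma 2.** *Let $\beta$ be below a sufficiently small absolute constant, $p\ge\beta^{-2}$, and $0\le h\le\beta s$. Let $X$ be an $m\times(p-h)$ matrix with jointly Gaussian entries and mean $M$. Assume that $\|M\|\le40\sqrt p$, that $\|M\|_F^2\le sp$, and that every unit vector $g$ satisfies*

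$$
\operatorname{Cov}(Xg)\preceq I,\qquad\operatorname{tr}\operatorname{Cov}(Xg)\ge m-2\beta s .
$$

*Fix a subspace $\mathcal Y\subseteq\mathbb R^m$ of dimension at most $\beta s$. Outside an event of probability at most $e^{-s}$, the inequality*

$$
\det(XX^\top/s+\beta I)\le e^{5s}(e\beta)^{-p}\tag{6}
$$

*implies that $\|r\|\le10^4\sqrt s$ whenever $r\in\mathcal Y$, $\|w\|\le1$ and $\|Xw+r\|\le3\sqrt{\beta s}$.*

*Proof.* Take a $\sqrt{\beta s}$-net of the sphere of radius $10^4\sqrt s$ in $\mathcal Y$, with at most $(3\cdot10^4/\sqrt\beta)^{\beta s}\le e^s$ points. If the conclusion fails, scale the offending pair down. This gives a net point $r$ and a vector $w$ with $\|w\|\le1$ and $\|Xw+r\|\le4\sqrt{\beta s}$. Therefore

$$
r^\top(XX^\top/s+\beta I)^{-1}r=\min_{w'}\big\{s\|w'\|^2+\|Xw'+r\|^2/\beta\big\}\le17s .
$$

Put $\psi(r)=\varphi_{XX^\top/s+\beta I}(r)$ and $\psi_0=(2\pi)^{-m/2}(e\beta)^{p/2}$. Together with (6), the last display gives $\psi(r)\ge\psi_0e^{-11s}$. On the other hand, Appendix C shows that every net point satisfies

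$$
\mathbb E\psi(r)\le\psi_0e^{-17s}.\tag{7}
$$

Markov's inequality and a union bound complete the proof. ∎

### C. Distance to the Kernel and Main Result

We divide the queries into rounds and follow the part of a kernel vector that is orthogonal to all explored directions. Lemma 2 shows that this part has a small image under $W$. Lemma 1 shows that $W$ is bounded below on the directions explored in one round. Together, they allow a round to remove only an $O(\beta)$ fraction of its squared norm.

**Proposition 2.** *There are absolute constants $\beta_0>0$ and $C_0\ge1$ with the following property. Let $q=1/400$, $\tau=\lfloor q^3\nu p\rfloor$ and $\beta\le\beta_0$. Let $R\ge1$ be an integer with $p\ge\nu R^2\beta^{-6}$. If $\hat v$ is computed from $R\tau$ queries, then with probability at least $0.9$,*

$$
\|x-\hat v\|\ge e^{-C_0\beta R}\|x\|\qquad\text{for all }x\in\ker W .
$$

*Proof.* Put $t_j=j\tau$, so that $t_R\le\beta^6p^2$.

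*Step 1: explored directions.* We construct $\mathcal F_{t_j}$-measurable subspaces $\{0\}=\mathcal H_0\subseteq\dots\subseteq\mathcal H_R\subseteq\mathbb R^p$, with orthogonal projectors $\Pi_j$. Given $\mathcal H_{j-1}$, set

$$
S_j'=\{V(I-\Pi_{j-1}):V\in S_{t_j}\},\qquad S_j^+=S_j'\oplus\{V:V=V\Pi_{j-1}\}.
$$

Then $S_j^+\supseteq S_{t_j}$ and $\Lambda(S_j^+)=\Lambda(S_j')+m\Pi_{j-1}$. Obtain $\mathcal H_j$ by adding to $\mathcal H_{j-1}$ all eigenvectors of $\Lambda(S_j')$ with eigenvalue above $\beta^4p$. For $j=R$, add $\hat v$ as well. By construction,

$$
g^\top\Lambda_{t_j}g\le g^\top\Lambda(S_j^+)g\le\beta^4p\qquad\text{for unit }g\perp\mathcal H_j .\tag{8}
$$

Since $\operatorname{tr}\Lambda(S_j')\le t_R$,

$$
\dim\mathcal H_R\le1+\frac{Rt_R}{\beta^4p}\le1+q^3\beta^2p\le\beta s .
$$

Write $\mathcal D_j=\mathcal H_j\cap\mathcal H_{j-1}^\perp$. For $x\in\ker W$, put $w_j=(I-\Pi_j)x$ and $\Delta_j=w_{j-1}-w_j\in\mathcal D_j$.

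*Step 2: a regular event.* Let $\Xi$ be an independent standard Gaussian $m\times p$ matrix. Let $\mathcal G_j$ be generated by $\mathcal F_{t_j}$, all $B_i\Pi_{j-1}$, and $(W+\beta\Xi)\Pi_j$. These σ-algebras increase with $j$. They serve only the analysis and are not shown to the algorithm.

Put $\bar M_j=\mathbb E[W\mid\mathcal G_j]$. The σ-algebra $\mathcal G_R$ is contained in the one generated by $\mathcal F_{t_R}$, all $B_i\Pi_R$, and $\Xi$. Hence (4) gives

$$
\mathbb E\|\bar M_R\|_F^2\le t_R+m\beta s\le2\beta sp .
$$

Let $\mathcal E$ be the event on which all of the following hold:

- $\|M_{t_j}\|_F^2\le q^2p^2$, $\|\bar M_j\|_F^2\le sp$ and $\|\bar M_j\|\le40\sqrt p$ for all $j$;
- $\|W\|\le3\sqrt p$ and $\|\Xi\|\le3\sqrt p$;
- inequality (6) holds with $W$ in place of $X$.

By Doob's maximal inequality and $\mathbb E\|W\|\le2\sqrt p$, the first item fails with probability at most $\beta^6/q^2+2\beta+1/20$. By Appendix A, the other two fail with probability at most $4e^{-p/2}+e^{-2s}$. Thus $\mathbb P(\mathcal E)\ge0.94$ for small $\beta_0$.

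*Step 3: $W$ is bounded below on $\mathcal D_j$.* Apply Lemma 1 between $t_{j-1}$ and $t_j$, and suppose that $\|M_{t_j}\|_F^2\le q^2p^2$. By (8) for $j-1$, or by $\Lambda_0=0$ if $j=1$, every unit $v\in\mathcal D_j$ has

$$
\mathbb E[\|Wv\|^2\mid\mathcal F_{t_j}]\ge\tfrac12(m-\beta^4p)-38qp\ge0.3p .
$$

Given $\mathcal F_{t_j}$, the vector $Wv$ is Gaussian with covariance at most $I$. By Appendix A, its norm has mean at least $\sqrt p/2$ and is below $0.3\sqrt p$ with probability at most $e^{-p/50}$.

Take a union bound over a $1/60$-net of the unit sphere of $\mathcal D_j$, of size at most $121^{\beta s}$, and use $\|W\|\le3\sqrt p$. On $\mathcal E$, outside an event of probability at most $e^{-qp}+e^{-p/100}\le2e^{-s}$, we obtain

$$
\|W\Delta\|\ge\tfrac14\sqrt p\,\|\Delta\|\qquad\text{for all }\Delta\in\mathcal D_j .\tag{9}
$$

*Step 4: $Ww_j$ is small.* We apply Lemma 2, conditionally on $\mathcal G_j$, to the restriction $X$ of $W$ to $\mathcal H_j^\perp$.

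First condition on $\mathcal F_{t_j}$ and all $B_i\Pi_{j-1}$. Then $W$ has covariance $I-\mathcal P$ as in (4), with $S=S_j^+$. The only further information about $W$ in $\mathcal G_j$ is

$$
Y=(W+\beta\Xi)(\Pi_j-\Pi_{j-1}).
$$

The covariance of $Y$ is at least $\beta^2I$ on the space of matrices whose rows lie in $\mathcal D_j$.

Fix a unit vector $g\perp\mathcal H_j$ and put $E_l=e_lg^\top$. Since $E_l(\Pi_j-\Pi_{j-1})=0$, the covariance of $\langle E_l,W\rangle$ with $Y$ equals $-(\mathcal PE_l)(\Pi_j-\Pi_{j-1})$. Its squared Frobenius norm is at most $\langle E_l,\mathcal PE_l\rangle$. So conditioning on $Y$ lowers the variance of $\langle E_l,W\rangle$ by at most $\beta^{-2}\langle E_l,\mathcal PE_l\rangle$. Summing over $l$ and using (4) and (8) gives

$$
\operatorname{tr}\operatorname{Cov}(Wg\mid\mathcal G_j)\ge m-(1+\beta^{-2})\beta^4p\ge m-2\beta s .
$$

The conditional law remains Gaussian with covariance at most $I$. The conditions on the mean in Lemma 2 are $\mathcal G_j$-measurable and hold on $\mathcal E$. Inequality (6) also holds on $\mathcal E$, because $XX^\top\preceq WW^\top$.

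Take the $\mathcal G_j$-measurable subspace $\mathcal Y=W\mathcal H_{j-1}+(W+\beta\Xi)\mathcal D_j$. For $x\in\ker W$, the vector $r=W\Pi_{j-1}x+(W+\beta\Xi)\Delta_j$ lies in $\mathcal Y$, and

$$
\|Ww_j+r\|=\beta\|\Xi\Delta_j\|\le3\sqrt{\beta s}\,\|w_{j-1}\| .
$$

Also $\|w_j\|\le\|w_{j-1}\|$. After scaling by $\|w_{j-1}\|$, Lemma 2 shows that on $\mathcal E$, outside an event of probability at most $e^{-s}$,

$$
\|Ww_j\|\le C_1\sqrt s\,\|w_{j-1}\|\qquad\text{for all }x\in\ker W,\tag{10}
$$

where $C_1=10^4+3$.

*Step 5: iteration.* Since $s\ge R\beta^{-5}$, both (9) and (10) hold for all $j$ with probability at least $0.94-3Re^{-s}\ge0.9$. Put $w_{-1}=w_0=x$, and recall that $Ww_0=0$. Then

$$
\|\Delta_j\|\le\frac4{\sqrt p}\big(\|Ww_{j-1}\|+\|Ww_j\|\big)\le8C_1\sqrt\beta\,\|w_{j-2}\| .
$$

Let $\eta=64C_1^2\beta$, which is at most $1/4$ for small $\beta_0$. By orthogonality,

$$
\|w_j\|^2\ge\|w_{j-1}\|^2-\eta\|w_{j-2}\|^2 .
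$$

It follows by induction that $\|w_j\|^2\ge(1-2\eta)\|w_{j-1}\|^2$, because this inequality for $j-1$ gives $\|w_{j-2}\|^2\le2\|w_{j-1}\|^2$. As $\hat v\in\mathcal H_R$,

$$
\|x-\hat v\|\ge\|w_R\|\ge e^{-2\eta R}\|x\| .
$$

Take $C_0=128C_1^2$. ∎

We can now prove the main result.

**Theorem 1.** *Let $n\ge2$, $d\ge1$ and $0<\varepsilon\le1/2$.*

*(i) For every $\kappa>1$ there is $c_\kappa>0$, depending only on $\kappa$, such that*

$$
T(n,d,\kappa,\varepsilon)\ge c_\kappa n^2d .
$$

*(ii) There is an absolute constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$ and $d\ge\kappa^8\log^2(1/\varepsilon)$,*

$$
T(n,d,\kappa,\varepsilon)=\Theta\big(n^2d\,\kappa\log(1/\varepsilon)\big),\qquad T_{\rm mon}(n,d,\kappa,\varepsilon)=\Theta\big(nd\,\kappa\log(1/\varepsilon)\big),
$$

*with absolute implied constants.*

*Both lower bounds on $T$ already hold for unconstrained games in which each cost is strongly convex in its owner's action.*

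*Proof.* The upper bounds are in Proposition 1. For each lower bound, it suffices to show that with probability above $1/3$ the random game belongs to the class and the algorithm fails on it. We use $\nu p\ge n^2d/9$.

*Part (i).* Choose small $a,\gamma>0$, depending only on $\kappa$, such that

$$
(1+a)^4\,\frac{1+2\sqrt\gamma}{1-2\sqrt\gamma}\le\min\{\kappa,1.1\}.
$$

Consider the game (1) with $m=\lceil\gamma p\rceil$. Put $q=\gamma/1000$ and allow $t=\lfloor q^3\nu p\rfloor$ plays. Below, $o(1)$ refers to $p\to\infty$ at fixed $\kappa$.

By Markov's inequality, $\|M_t\|_F^2\le q^2p^2$ with probability at least $1-q$. Lemma 1 with $t_0=0$ then gives, with probability at least $1-q-o(1)$,

$$
\mathbb E[\|W\hat v\|^2\mid\mathcal F_t]\ge(m/2-38qp)\|\hat v\|^2\ge0.46m\|\hat v\|^2 .
$$

Conditional Gaussian concentration and $\|\hat v\|\ge1$ imply $\|W\hat v\|\ge0.65\sqrt m$ with probability at least $1-q-o(1)$.

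With probability $1-o(1)$, the singular values of $W^\circ/\sqrt p$ lie in $[1-2\sqrt\gamma,1+2\sqrt\gamma]$, and the last column of $W$ has norm at most $1.1\sqrt m$. On these events $\kappa(\Gamma)\le\kappa$ by (2), and

$$
\frac{\operatorname{dist}(\hat u,U^*)}{\operatorname{dist}(0,U^*)}\ge\frac{0.65}{1.1}\cdot\frac{1-2\sqrt\gamma}{1+2\sqrt\gamma}>\frac12 .
$$

By (3), the algorithm fails. This proves (i) when $p$ exceeds a threshold depending on $\kappa$.

For smaller $p$, the number $n^2d$ is bounded, and it is enough to show that one play is necessary. It is, because for $v\ne0$ the two games with costs $\frac12\|x^i\pm v^i\|^2$ have no common $1/2$-solution.

*Part (ii).* Consider (1) with $a=1$ and $s=\lceil200p/\kappa\rceil$. For large $\kappa_0$ we have $200/\kappa\le\beta\le201/\kappa\le\beta_0$.

Since $\sqrt{p-1}-\sqrt m\ge(s-1)/(2\sqrt p)$, Appendix A with deviation $\beta\sqrt p/5$ places the singular values of $W^\circ/\sqrt p$ in $[\beta/4,3]$ with probability at least $0.99$. In that case $\kappa(\Gamma)\le192/\beta\le\kappa$ by (2).

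Put

$$
R=\Big\lfloor\frac{\log(1/\varepsilon)}{C_0\beta}\Big\rfloor .
$$

For large $\kappa_0$ we have $R\ge1$ and $\tau\ge1$. Hence $R\tau\ge c\,n^2d\,\kappa\log(1/\varepsilon)$ for an absolute $c>0$. Moreover, $R^2\beta^{-6}\le\kappa^8\log^2(1/\varepsilon)\le d$, so Proposition 2 applies to any algorithm that makes $R\tau$ plays.

Suppose that its output is an $\varepsilon$-solution. Let $u^*\in U^*$ be nearest to $\hat u$, and put $x=[u^*,1]\in\ker W$. By (3),

$$
\|x-\hat v\|\le\varepsilon\|u^*\|<\varepsilon\|x\|\le e^{-C_0\beta R}\|x\| .
$$

By Proposition 2, this has probability at most $0.1$. The lower bound on $T$ follows.

For $T_{\rm mon}$, replace (1) by $J_i=-J_{\nu+i}=p^{-1/2}\bar y^\top W[u,1]$ for all $i\in[\nu]$. The Jacobian of these players is skew-symmetric, and its positive singular values are those of $W^\circ/\sqrt p$. The equilibria are given by $\bar W^\top y=0$ and $u\in U^*$, so (3) holds for the $u$-part of the output. A play now returns a single measurement of $W$, which is the measurement model with one block. The same argument, with $\tau=\lfloor q^3p\rfloor$, gives the stated bound. ∎

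**Remark 1.** The error criterion of [1] is the gap function $F$. If $F(\hat z)\le\varepsilon^2F(0)$, then $\hat z$ is a $\kappa\varepsilon$-solution. Conversely, an $(\varepsilon/\kappa)$-solution satisfies $F(\hat z)\le\varepsilon^2F(0)$. Part (ii) therefore also holds for this criterion when $\varepsilon\le\kappa^{-2}$.

**Remark 2.** The hard games do not rely on large externalities. By Appendix A, all Hessians in (1) have norm at most $5$ with probability at least $1-2\nu e^{-p/2}$. They do use a singular $G$, which the assumptions and the convergence theorem of [1] allow.

## IV. An Example

Take scalar actions, $d=1$, and $\kappa=1.01$. The gap function is then almost perfectly conditioned, and one gradient step on it more than halves the distance to the equilibria. If the game is unconstrained and monotone, $O(n)$ plays halve that distance too.

Without monotonicity, Theorem 1(i) and Proposition 1 give

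$$
T(n,1,1.01,\varepsilon)=\Theta(n^2)\qquad\text{for every }0<\varepsilon\le1/2 .
$$

Thus, up to a constant factor, no method for halving the error does better in the worst case than learning every coefficient of every player's cost.

## V. Conclusion

For the games of [1], exact feedback permits geometric convergence, but the worst-case number of plays grows quadratically with the number of players, for every $d$ and every fixed $\kappa>1$. For $\kappa\ge\kappa_0$, $\varepsilon\le1/2$ and $d\ge\kappa^8\log^2(1/\varepsilon)$, we found the complexity up to absolute constants and showed that non-monotonicity costs a factor $\Theta(n)$. We have not optimized the constants, which are large, or the exponent $8$. It remains open whether the first bound of Proposition 1 is tight in all the remaining parameter ranges, and whether the lower bounds persist for nonsingular $G$.

## Appendix

### A. Gaussian facts

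We use the following standard results; see, for example, [13].

1. If $X$ is an $m\times k$ standard Gaussian matrix with $m\le k$, then $\mathbb E\|X\|\le\sqrt k+\sqrt m$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt m+t$ of $\sqrt k$.
2. If $\zeta$ is a Gaussian vector with any mean and covariance at most $I$, then $\operatorname{Var}\|\zeta\|\le1$ (the Gaussian Poincaré inequality). Each tail of $\|\zeta\|-\mathbb E\|\zeta\|$ beyond $t$ has probability at most $e^{-t^2/2}$.
3. The unit sphere of $\mathbb R^k$ has a $\delta$-net with at most $(1+2/\delta)^k$ points.

For the determinant bound in Step 2, note that the Gram determinant of $m-k$ independent standard Gaussian rows in $\mathbb R^p$ has mean $p!/(s+k)!$. Expanding in principal minors gives

$$
\mathbb E\det(WW^\top+\beta sI)=\sum_{k=0}^m\binom mk(\beta s)^k\frac{p!}{(s+k)!}\le(1+\beta)^m\frac{p!}{s!}\le e^s\frac{p!}{s!}.
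$$

We have $p!\le ep(p/e)^p$ and $s!\ge(s/e)^s$. Also $ep\le e^s$, since $s\ge\sqrt p$ and $p$ is large. Hence $\mathbb E\det(WW^\top/s+\beta I)\le e^{3s}(e\beta)^{-p}$, and (6) fails for $W$ with probability at most $e^{-2s}$.

### B. Donsker–Varadhan inequality

For probability measures $\mu,\mu_0$ and a bounded measurable function $\Phi$,

$$
\int\Phi\,d\mu\le\mathrm{KL}(\mu\,\|\,\mu_0)+\log\int e^\Phi d\mu_0 .
$$

In (5), $\mu$ and $\mu_0$ are Gaussian with covariance $(qp)^{-1}I$ and means $x$ and $0$. Their divergence is $qp/2$.

### C. Proof of (7)

Put $p'=p-h$ and $\ell=2\beta s$. Let $g\sim\mathcal N(0,I_{p'}/s)$ be independent of $X$. Since $\psi(r)=\mathbb E_g\varphi_{\beta I}(r+Xg)$, Fubini's theorem gives

$$
\mathbb E\psi(r)=\mathbb E_g\,\varphi_{\Sigma(g)+\beta I}(r+Mg),
$$

where $\Sigma(g)$ is the covariance of $Xg$ for fixed $g$.

Let $\rho=\|g\|^2+\beta$ and $\omega=g/\|g\|$. The eigenvalues of $\Sigma(g)+\beta I$ have the form $\theta_l\rho+(1-\theta_l)\beta$, with $\theta_l\in[0,1]$ and $\sum_l(1-\theta_l)\le\ell$. Each lies between $\rho^{\theta_l}\beta^{1-\theta_l}$ and $\rho$. So the determinant is at least $\rho^{m-\ell}\beta^\ell$, and

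$$
\mathbb E\psi(r)\le(2\pi)^{-m/2}\beta^{-\ell/2}\,\mathbb E_g\Big[\|g\|^{-(m-\ell)}e^{-\|r+Mg\|^2/(2\rho)}\Big].
$$

Put $\alpha=10^{-5}$. Using $\|r\|^2=10^8s$ and $\|r+Mg\|^2\ge\|r\|^2/2-\|Mg\|^2$, we obtain

$$
\frac{\|r+Mg\|^2}{2\rho}\ge\frac{\alpha\|r+Mg\|^2}{\rho}\ge\frac{500s}{\rho}-\alpha\|M\omega\|^2\ge22s-\frac{s\rho}4-\alpha\|M\omega\|^2 .
$$

Since $\omega$ and $\|g\|$ are independent,

$$
\mathbb E\psi(r)\le(2\pi)^{-m/2}\beta^{-\ell/2}e^{-22s+\beta s/4}\;\mathbb Ee^{\alpha\|M\omega\|^2}\;\mathbb E\big[\|g\|^{-(m-\ell)}e^{s\|g\|^2/4}\big].\tag{11}
$$

*The angular factor.* Let $\zeta\sim\mathcal N(0,I_{p'})$. Jensen's inequality in the radius of $\zeta$ gives

$$
\mathbb Ee^{\alpha\|M\omega\|^2}\le\mathbb Ee^{\alpha\|M\zeta\|^2/p'}=\det\Big(I-\frac{2\alpha}{p'}M^\top M\Big)^{-1/2}\le e^{2\alpha\|M\|_F^2/p'}\le e^s .
$$

Here we used $p'\ge p/2$ and $2\alpha\|M\|^2/p'\le1/2$.

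*The radial factor.* Put $k=p'-m+\ell\in[s,2s]$, and let $\operatorname{Gam}$ denote Euler's gamma function. As $s\|g\|^2\sim\chi^2_{p'}$, this factor equals

$$
\Big(\frac s2\Big)^{p'/2}\Big(\frac4s\Big)^{k/2}\frac{\operatorname{Gam}(k/2)}{\operatorname{Gam}(p'/2)}\le4^s\,p\,\Big(\frac{es}{p'}\Big)^{p'/2}\le4^s\,p\,\beta^{-h/2}(e\beta)^{p/2}.
$$

The first inequality uses $(y/e)^y/y\le\operatorname{Gam}(y)\le y^y$ for $y\ge1$. The second uses $(p/p')^{p'}\le e^h$.

Finally, $p\le e^s$ and $\beta^{-(h+\ell)/2}\le e^{1.5s\beta\log(1/\beta)}\le e^s$. Substituting into (11) gives

$$
\mathbb E\psi(r)\le\psi_0\exp\big((-22+\beta/4+3+\log4)s\big)\le\psi_0e^{-17s}.\qquad∎
$$
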